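# Online Cox Updates: Lower Bounds and Faster Algorithms under Staggered Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival bandit brings the Cox partial likelihood up to date whenever a subject arrives. Under staggered entry, Xu, Lu and Song (2026) do this in total time $O(Nm)$ for $N$ subjects and $m$ events, and they ask for faster approximations. We study how far this bound can be improved in fixed dimension. Exact straight-line programs need $\Omega(Nm)$ operations. In contrast, we track the whole likelihood surface to additive error $\epsilon$ in time $\tilde O(N/\epsilon)$. For every $\epsilon\in[1/N,1]$, saving a further factor $N^\gamma$ would solve 3SUM in time $\tilde O(n^{2-\gamma})$. At high accuracy the offline problem is subquadratically equivalent to 3SUM, and an average-case reduction applies even to an ordinary randomized trial. On a clock with $H$ ticks, $\sqrt N\le H\le N$, we obtain time $\tilde O(H\sqrt N)$, whose exponent is optimal under the online matrix–vector conjecture.

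**Keywords:** Survival Analysis · Cox PH · Staggered Entry · Online Algorithms · Fine-Grained Complexity

## 1 Introduction

The Cox proportional hazards (PH) model (Cox, 1972) relates covariates to censored event times. Its partial likelihood compares each subject who has an event with everyone known to have survived equally long. If all subjects start together, this risk set is final as soon as the event is seen, and the likelihood is easy to maintain.

Under *staggered entry* the risk sets keep changing (Sellke and Siegmund, 1983). For example, suppose a patient relapses after 200 days. Every later patient who reaches day 200 changes that relapse's contribution, although nothing new has been reported.

Xu, Lu and Song (2026) meet this problem in a bandit that updates the model at every arrival. For their incremental recursion they report a total cost of $O(md+Nm)$ in dimension $d$. In their main regime events accumulate linearly, so this cost is quadratic. They leave faster approximate updates as future work.

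There are three obstacles. First, the risk sets can undergo $\Theta(Nm)$ insertions. Second, the effect of each insertion depends nonlinearly on the earlier ones. Third, the coefficient estimate moves, so tracking one coefficient value is insufficient. Our contributions are as follows.

**An online algorithm with near-linear running time.** We track the likelihood, score and information to error $\epsilon$, uniformly in the coefficient, in total time $\tilde O(N/\epsilon)$. When the information is of order $N$, this gives the estimator to error $1/N$ in near-linear time.

**Lower bounds at every accuracy.** The $O(Nm)$ bound is unconditionally optimal for exact straight-line programs. At finite accuracy, a reduction from 3SUM matches our trade-off. It covers the likelihood, the log-rank score, the estimator and the bandit's greedy actions. We also prove a converse reduction and an average-case version.

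**The roles of delay and clock resolution.** High accuracy is cheaper when few outcomes are pending or times are recorded coarsely. We give an algorithm and a matching reduction for each case.

## 2 Related Work

Three lines of research bear on these results. We know of no earlier superlinear lower bound for this problem, and of no subquadratic algorithm with our guarantee under general staggered entry.

**Computation for Survival Models.** The closest work is Xu, Lu and Song (2026). We address its computational result and do not use its statistical theorems. Xue et al. (2020) and Wu et al. (2021) combine summaries of completed batches. Fernandez et al. (2024) use a parametric likelihood that splits over calendar time. Iashchinskaia and Gladin (2026) group risk sets to fit one fixed data set. Sverdrup, Yang and LeBlanc (2025) update the log-rank numerator in constant time when group labels change but the pooled risk sets stay fixed.

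**Lower Bounds for Dynamic Problems.** We reduce from 3SUM (Gajentaan and Overmars, 1995), its average-case version (see Dinur, Keller and Klein, 2021), and online matrix–vector multiplication (Henzinger et al., 2015). We use the standard block decomposition of 3SUM (see Lincoln et al., 2016) and the counting equivalence of Chan, Vassilevska Williams and Xu (2023). Our exact lower bound adapts the incompressibility argument of Frandsen, Hansen and Miltersen (2001).

**Approximate and Dynamic Convolution.** Hashing modulo a random prime is a known way to approximate entries of a convolution (see Fischer, Jin and Xu, 2024). Replacing an inequality by logarithmically many equalities is due to Vassilevska and Williams (2009). We also use the logarithmic method of Bentley and Saxe (1980), square-root blocking in the spirit of Reif and Tate (1997), and exponential sums from the trapezoidal rule. The new ingredient is a representation of the Cox likelihood by convolutions whose mass changes by $O(1)$ per update, however small the risk sets are.

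## 3 Offline Cox PH Model with Staggered Entry

Subject $i\in[N]$ has features $X_i\in\mathbb R^d$ and enters at calendar time $\tau_i$, where $\tau_1\le\dots\le\tau_N$. We call the time since entry the subject's *age*. The subject exits at age $R_i\ge1$, through an event ($\delta_i=1$) or censoring ($\delta_i=0$). At time $\tau$, the observed events and the risk set at age $s\ge1$ are
$$\mathcal E(\tau)=\{i:\delta_i=1,\ \tau_i+R_i\le\tau\},\qquad \mathcal R(\tau,s)=\{j:s\le R_j\wedge(\tau-\tau_j)^+\}.$$
With weights $w_j\propto\exp(X_j^\top\beta)$, the log partial likelihood is
$$l(\tau,\beta)=\sum_{i\in\mathcal E(\tau)}\{\log w_i-\log S(\tau,R_i)\},\qquad S(\tau,s)=\sum_{j\in\mathcal R(\tau,s)}w_j.\tag{1}$$
This is the likelihood of Xu, Lu and Song, including their treatment of ties.

Write $U=\nabla_\beta l$ and $I_t(\beta)=-\nabla^2_\beta l(\tau_t,\beta)$, and let $\hat\beta_t$ maximize $l(\tau_t,\cdot)$. In a two-arm trial, $X_i\in\{0,1\}$ and $U(\tau,0)$ is the log-rank score. Given candidate features $X_t(a)$, the *greedy action* minimizes $X_t(a)^\top\hat\beta_{t-1}$.

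A subject $j$ who survives long enough joins the risk set of event $i$ at time $\tau_j+R_i$. These pairwise sums drive both our algorithm and our reductions.

## 4 Online Survival Updates

In round $t$ the algorithm receives $\tau_t$, the exits that have occurred since the previous round, and $X_t$. It must answer before round $t+1$. A subject who has entered is *pending* until exit and *finished* afterwards. Let $m\ge1$ bound the number of observed events, and let $Q\ge1$ bound the number of subjects pending at one time. An *update* is one entry or one exit, so there are at most $2N$ updates.

### 4.1 The Likelihood as a Convolution

Fix $\beta$ and scale the weights so that $1\le w_j\le W$. Let $F(s)$ be the total weight of finished subjects with $R_j\ge s$. Let $P(u)$ be the total weight of pending subjects with $\tau_j\le u$. At the current time $\tau$,
$$S(\tau,s)=F(s)+P(\tau-s).\tag{2}$$
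The logarithm is well approximated by $O(\log^2N)$ exponentials (Lemma A.1). It therefore suffices to track, for a fixed $\lambda>0$,
$$\Phi(\tau)=\sum_{i\in\mathcal E(\tau)}e^{-\lambda S(\tau,R_i)}.$$

We define two measures on the integers. For each pending subject $j$, the measure $x$ puts at $\tau_j$ the mass
$$x_j=(1-e^{-\lambda w_j})\prod_{i<j,\ i\text{ pending}}e^{-\lambda w_i}.$$
For each observed event $i$, the measure $y$ puts mass $e^{-\lambda F(R_i)}$ at $R_i$. Telescoping gives $x(-\infty,u]=1-e^{-\lambda P(u)}$. Writing $\|\cdot\|$ for total mass, we obtain from (2)
$$\Phi(\tau)=\|y\|-(x*y)[0,\tau].\tag{3}$$
Between updates, the passage of time changes only the point at which the convolution is queried.

### 4.2 Online Updates with Approximation

One exit can change almost every atom of both measures. However, it changes $x$ by only $O(\lambda)$ in total mass, while $\|y\|\le1/\lambda$ because every event is itself a finished subject. We show that $b$ consecutive updates change $x*y$ by a signed sum of four convolutions, each of mass $O(b)$.

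The distribution function of such a convolution can be approximated to error $\epsilon$ in time $\tilde O(b/\epsilon)$, regardless of the number of atoms. The algorithm builds these approximations for dyadic blocks of updates and adds $O(\log N)$ of them at each round.

## 5 Theory

We work on a word RAM with $O(\log N)$-bit words, except in Theorem 5.2.

**Assumption 1 (Boundedness).**

a. The dimension $d$ is fixed, $\|X_i\|_2$ is bounded by a constant, and $\beta$ ranges over a fixed cube $\mathcal B$. Features have $O(\log N)$ bits.

b. Ages at exit are integers and entry times are integers in $[0,H]$. For an arbitrary fixed $c$, we have $H\le N^c$ and $N^{-c}\le\epsilon\le1$.

The bounds $N,m,Q,H$ are known. Part (a) makes $W$ a constant. The notation $\tilde O$ hides powers of $\log N$ whose exponent may depend on $d$.

**Theorem 5.1 (Running Time).** *Under Assumption 1, there is a randomized online algorithm with total running time*
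$$\tilde O\big(\min\{N/\epsilon,\ Nm,\ NQ,\ N+H\sqrt N\}\big)$$
*that does the following with probability at least $1-1/N$, even when its inputs depend on its earlier outputs.*

*(a) At every round it outputs a polynomial whose value, gradient and Hessian are within $\epsilon$ of those of $l(\tau_t,\cdot)$ throughout $\mathcal B$.*

*(b) Whenever $\hat\beta_t\in\mathcal B$ and $\lambda_{\min}(I_t)\ge\kappa\ge2$ on $\mathcal B$, it outputs $\hat\beta_t$ to within $\epsilon/\kappa$.*

Approximation is essential to this result. An *online straight-line program* is a fixed sequence of operations divided into rounds. Each operation applies a continuous function to at most two earlier results or revealed features. The program may depend on the entire schedule $(\tau_i,R_i,\delta_i)_{i\le N}$. For a fixed schedule, the recursion of Xu, Lu and Song is such a program.

**Theorem 5.2 (Exact Updates).** *For $m<N$ there is a schedule with $m$ events and $d=Q=1$ on which every online straight-line program computing all $l(\tau_t,1)$ uses at least $\frac m2\lfloor\frac{N-m}2\rfloor$ operations.*

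On this schedule, Theorem 5.1 reaches any inverse polynomial accuracy in near-linear time. Lower bounds at finite accuracy therefore need a different argument.

The 3SUM problem asks whether three sets $A,B,C$ of $n$ polynomially bounded integers contain a solution of $a+b=c$. Unless stated otherwise, the algorithms below may be randomized and must be correct at all rounds with probability at least $2/3$.

**Theorem 5.3 (Time–Accuracy Lower Bound).** *Let $m=N^\mu$, $Q=N^\nu$ and $\epsilon=N^{-\xi}$, where $\mu,\nu\in(0,1]$ and $\xi\ge0$. Define $\sigma$ by*
$$N^{1+\sigma}=\min\{m/\epsilon,\ Nm,\ NQ\},$$
*and let $0<\gamma<\sigma$. Suppose an algorithm with total time $O(N^{1+\sigma-\gamma})$ outputs one of the following at every round where it is defined:*

*(a) $l(\tau_t,0)$ to within $\epsilon$;*

*(b) the two-arm log-rank score to within $\epsilon$;*

*(c) the two-arm estimator $\hat\beta_t$ to within $\epsilon/m$;*

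*(d) the greedy action, for $d=2$.*

*Then 3SUM can be solved in time $\tilde O(n^{2-\gamma})$. In (a)–(c) the algorithm may see all the data in advance.*

**Remark.** Part (c) uses only rounds with information $\Theta(m)$, so its accuracy matches Theorem 5.1(b). Part (d) involves no accuracy parameter, so there one can take $\xi=1$ and obtain the bound $N\min\{m,Q\}$.

The exponents in Theorems 5.1 and 5.3 agree for every $\epsilon$ when $\mu=1$, and for every $m$ when $\epsilon\le1/N$. The reduction holds whatever the complexity of 3SUM is. If its true exponent is $2-\zeta$, our algorithm's exponent in these regimes is within $\zeta$ of optimal. The classical 3SUM conjecture is the statement $\zeta=0$.

At high accuracy the reduction can be reversed.

**Theorem 5.4 (Equivalence).** *Under Assumption 1, the following are equivalent.*

*(i) 3SUM can be solved in time $O(n^{2-\gamma})$ for some $\gamma>0$.*

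*(ii) For every fixed $c\ge1$ there is $\gamma'>0$ such that, given $\beta\in\mathcal B$ and all the data, the $N$ values $l(\tau_t,\beta)$ can be computed to within $N^{-c}$ in time $O(N^{2-\gamma'})$.*

The connection also holds for typical data. In the *standard trial*, $H=8N^3$, entry times are uniform on $\{1,\dots,H\}$, and arms are assigned by fair coins. Survival times are geometric with mean $H$, that is, exponential times rounded up to the clock. All these variables are independent, and the only censoring is the end of the study.

**Theorem 5.5 (Standard Trial).** *Let $0<\gamma<1$. Suppose an algorithm runs in time $O(N^{2-\gamma})$ and, with probability $1-o(1)$ over the standard trial, outputs all $l(\tau_t,0)$ or all $U(\tau_t,0)$ to within $1/(13N)$. Then, given $n=2N$ independent uniform integers in $[-n^3,n^3]$, one can find three that sum to zero in time $O(n^{2-\gamma})$ with probability $\Omega(1)$.*

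This is the sparse average-case 3SUM problem of Dinur, Keller and Klein (2021, Conjecture 1.2).

The preceding reductions use a fine clock. For coarse clocks we use online matrix–vector multiplication (OMv). Here an $n\times n$ Boolean matrix $M$ is given, followed by $n$ vectors $v$. Each Boolean product $Mv$ must be output before the next vector arrives. The OMv conjecture states that this takes total time $n^{3-o(1)}$.

**Theorem 5.6 (Coarse Clock).** *Let $H=N^\theta$ with $1/2<\theta\le1$, and let $0<\gamma<\theta-1/2$. If an online algorithm outputs every $l(\tau_t,0)$ to within $1/(9N)$ in total time $O(HN^{1/2-\gamma})$, then OMv can be solved in expected time $\tilde O(n^{3-2\gamma})$.*

The proofs are in Appendices A–F.

## 6 Summary and Future Work

The $O(Nm)$ cost of online Cox updates is optimal for exact straight-line programs, but constant additive error is achievable in near-linear time. With information of order $N$, we track the estimator to error $N^{-1-\xi}$ in time $\tilde O(N^{1+\xi})$ for $0\le\xi\le1$. Any polynomial improvement transfers to 3SUM. These accuracies are far finer than sampling error, so the lower bounds limit faithful computation of the Cox fit and do not obstruct low regret.

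Two questions remain. When $m\ll N$ and $1/N\ll\epsilon\ll1$, there is a gap between our terms $m/\epsilon$ and $N/\epsilon$. Also, our interpolation in $\beta$ costs a factor $(\log N)^{O(d)}$, and polynomial dependence on $d$ would be preferable.

## 7 Impact Statement

These results concern the cost of continuously monitoring trials and registries. They are asymptotic, and we make no claim about speed at practical sample sizes.

## References

- Bentley, J. and Saxe, J. (1980). Decomposable searching problems I. *J. Algorithms* 1.
- Chan, T., Vassilevska Williams, V. and Xu, Y. (2023). Fredman's trick meets dominance product. *STOC*.
- Cox, D. R. (1972). Regression models and life-tables. *JRSS B* 34.
- Dinur, I., Keller, N. and Klein, O. (2021). Fine-grained cryptanalysis: tight conditional bounds for dense k-SUM and k-XOR. arXiv:2111.00486.
- Fernandez, C., Gaillard, P., de Vilmarest, J. and Wintenberger, O. (2024). Online learning approach for survival analysis. arXiv:2402.05145.
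- Fischer, N., Jin, C. and Xu, Y. (2024). New applications of 3SUM-counting in fine-grained complexity and pattern matching. arXiv:2410.20764.
- Frandsen, G., Hansen, J. and Miltersen, P. (2001). Lower bounds for dynamic algebraic problems. *Inform. Comput.* 171.
- Gajentaan, A. and Overmars, M. (1995). On a class of $O(n^2)$ problems in computational geometry. *Comput. Geom.* 5.
- Henzinger, M., Krinninger, S., Nanongkai, D. and Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*.
- Iashchinskaia, E. and Gladin, E. (2026). Scalable Cox regression via grouped risk sets and sharper LogSumExp rates. arXiv:2609.40120.
- Lincoln, A., Vassilevska Williams, V., Wang, J. and Williams, R. (2016). Deterministic time-space trade-offs for k-SUM. *ICALP*.
- Reif, J. and Tate, S. (1997). On dynamic algorithms for algebraic problems. *J. Algorithms* 22.
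- Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. *Biometrika* 70.
- Sverdrup, E., Yang, J. and LeBlanc, M. (2025). Efficient log-rank updates for random survival forests. arXiv:2510.03665.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Trefethen, L. N. and Weideman, J. (2014). The exponentially convergent trapezoidal rule. *SIAM Review* 56.
- Vassilevska, V. and Williams, R. (2009). Finding, minimizing, and counting weighted subgraphs. *STOC*.
- Wu, J., Chen, M.-H., Schifano, E. and Yan, J. (2021). Online updating of survival analysis. *JCGS* 30.
- Xu, Y., Lu, W. and Song, R. (2026). Online survival analysis: a bandit approach under Cox PH model. arXiv:2604.20296.
- Xue, Y., Wang, H., Yan, J. and Schifano, E. (2020). An online updating approach for testing the proportional hazards assumption with streams of survival data. *Biometrics* 76.

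# Appendix

Throughout, $C_0$ denotes a constant that can be taken as large as needed.

## A Proof of Theorem 5.1

Steps 1–5 treat one fixed $\beta$.

**Step 1. Replace the logarithm by exponentials.**

**Lemma A.1.** *There are explicit numbers $h\le1$, $c_0$ and $\lambda_1,\dots,\lambda_J\in(0,N^{O(1)}]$, with $J=O(\log^2N)$, such that*
$$\Big|\log S-c_0+h\sum_{r=1}^Je^{-\lambda_rS}\Big|\le N^{-C_0}\qquad(1\le S\le NW).$$

*Proof.* The entire function
$$f(u)=e^{-e^u}-e^{-Se^u}=\int_1^Se^ue^{-ve^u}\,dv$$
has integral $\log S$ over $\mathbb R$. For $|\operatorname{Im}u|\le\pi/3$ and $z=\operatorname{Re}u$, we have $|f(u)|\le\int_1^Se^ze^{-ve^z/2}dv$. This bound vanishes as $|z|\to\infty$ and has integral $2\log S$.

We apply Theorem 5.1 of Trefethen and Weideman (2014). It states that if $f$ is analytic in $|\operatorname{Im}u|<a$, vanishes uniformly at infinity there, and has $L^1$ norm at most $M$ on each horizontal line, then
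$$\Big|h\sum_{r\in\mathbb Z}f(rh)-\int f\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$
Take $1/h$ to be a large multiple of $\log N$. On the real line $0\le f(u)\le Se^ue^{-e^u}$, so the nodes with $|rh|>1/h$ contribute at most $N^{-C_0}/2$. For the remaining nodes put $\lambda_r=e^{rh}$ and $c_0=h\sum_re^{-\lambda_r}$. ∎

Each event belongs to its own risk set, so $1\le S(\tau,R_i)\le NW$. The sum of $\log w_i$ in (1) is trivial to maintain. It thus suffices to compute $\Phi$ to within $\epsilon/(2J)$ for each $\lambda=\lambda_r$.

**Step 2. Bound the effect of one update.**

**Lemma A.2.** *Always $\|x\|\le1$ and $\|y\|\le1/\lambda$. Each update adds to and subtracts from $x$ nonnegative measures of mass at most $\lambda W$. It adds to and subtracts from $y$ nonnegative measures of mass at most $W+1$.*

*Proof.* We have $\|x\|=1-e^{-\lambda P(\infty)}$. The $k$-th largest event age $s$ has $F(s)\ge k$, so $\|y\|\le\sum_{k\ge1}e^{-\lambda k}\le1/\lambda$.

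An entry adds one atom $x_j\le\lambda W$ and changes nothing else. The exit of $j$ deletes $x_j\le\lambda W$ and enlarges the later atoms of $x$. Since $\|x\|$ decreases, the enlargements total at most $x_j$.

The exit also multiplies some atoms of $y$ by $e^{-\lambda w_j}$, which removes mass at most $\lambda W\|y\|\le W$. If the exit is an event, we add a unit atom at $R_j$ and subtract at most one unit to reach its correct mass. ∎

Write $x=x^+-x^-$, where $x^-$ collects the deleted atoms with their masses at deletion. Write $y=y^+-y^-$, where $y^+$ counts the observed events at each age. These four measures are the cumulative additions and subtractions in Lemma A.2.

Their distribution functions can be evaluated in time $\tilde O(1)$. Binary trees of partial sums give $F$, $P$, each $x_j$, and the distribution functions of $x$, $x^-$ and $y^+$.

For $y$, use a binary tree over the ages, creating nodes as needed. The node for an interval $\mathcal K$ stores
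$$a=\prod_{j\text{ finished},\,R_j\in\mathcal K}e^{-\lambda w_j},\qquad g=\sum_{i\text{ observed event},\,R_i\in\mathcal K}\ \prod_{j\text{ finished},\,R_j\in\mathcal K,\,R_j\ge R_i}e^{-\lambda w_j}.$$
Adjacent intervals combine by $(a,g)=(a_La_R,\ g_La_R+g_R)$. Hence $y[s,H]$ is obtained from $O(\log H)$ nodes.

An update changes one path in each tree. We copy that path, which keeps all earlier versions available at the same query cost.

**Step 3. Approximate one convolution.**

**Lemma A.3.** *Let $\mu,\nu$ be nonnegative measures on $\{0,\dots,H\}$ whose distribution functions can be evaluated in time $\tilde O(1)$. Let $q\le N^{O(1)}$ be a positive integer. In time $\tilde O(q)$ one can build a structure that estimates $(\mu*\nu)[0,z]$ in time $\tilde O(1)$. With probability at least $1-N^{-C_0}$, its error is at most $3\|\mu\|\|\nu\|/q$ for all $z\in\{0,\dots,H\}$.*

*Proof.* Normalize both measures to have mass one. By binary search, find their quantiles $a_1,\dots,a_q$ and $b_1,\dots,b_q$ of orders $1/q,\dots,1$. Replacing a measure by the uniform law on its quantiles changes its distribution function by at most $1/q$. The same then holds for its convolution with any probability measure. It remains to count the pairs with $a_i+b_j\le z$ to within $q$.

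Write $a^{(k)}=\lfloor a/2^k\rfloor$ and $\ell=\lfloor\log_2H\rfloor+1$. For $a,b,z\in[0,H]$, put $D_k=a^{(k)}+b^{(k)}-z^{(k)}$, and let $\alpha_k,\alpha'_k,\zeta_k$ be the $k$-th bits of $a,b,z$. Then $D_\ell=0$ and
$$D_k=2D_{k+1}+(\alpha_k+\alpha_k'-\zeta_k),$$
where the bracket lies in $[-1,2]$. So $D_{k+1}\ge1$ implies $D_k\ge1$, and $D_{k+1}\le-1$ implies $D_k\le0$. Therefore
$$\mathbf 1\{a+b>z\}=\sum_{k=0}^{\ell-1}\mathbf 1\{D_{k+1}=0,\ \alpha_k+\alpha'_k>\zeta_k\}.\tag{4}$$
Summing over pairs leaves at most $3\ell$ counts. Each counts the pairs with prescribed $k$-th bits that satisfy $a_i^{(k+1)}+b_j^{(k+1)}=z^{(k+1)}$.

For each $k$ and each pair of bits, choose a prime uniformly among the first $12\ell^2q$ primes. One fast Fourier transform, of cost $\tilde O(q)$, counts the solutions modulo this prime for every right-hand side. This never undercounts.

A nonzero integer of absolute value at most $2H$ has at most $2\ell$ prime factors. The expected overcount is thus at most $q/(6\ell)$, and it exceeds $q/(3\ell)$ with probability at most $1/2$. Take the minimum over $O(\log N)$ independent primes, and apply a union bound over all counts and all $z$. ∎

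**Step 4. The bound $\tilde O(N/\epsilon)$.**

Let $x_{[v]},y_{[v]}$ be the measures after $v$ updates. Let $b(v)$ be the largest power of two dividing $v$, and put $v'=v-b(v)$. Then
$$x_{[v]}*y_{[v]}-x_{[v']}*y_{[v']}=(x_{[v]}-x_{[v']})*y_{[v]}+x_{[v']}*(y_{[v]}-y_{[v']}).\tag{5}$$
Substitute $x=x^+-x^-$ and $y=y^+-y^-$ in the two differences. By Lemma A.2, the right side becomes a signed sum of four convolutions of nonnegative measures, each of mass at most $(W+1)b(v)$.

After update $v$, apply Lemma A.3 to all four with
$$q=\lceil48(W+1)\,b(v)\,J\log_2(4N)/\epsilon\rceil.$$
To evaluate (3), sum the estimates of (5) along the chain $v,v',v'',\dots,0$. The chain has at most $\log_2(4N)$ steps, so the error is at most $\epsilon/(4J)$. Since $\sum_{v\le2N}b(v)=O(N\log N)$, the total time is $\tilde O(N/\epsilon)$.

Each structure uses fresh randomness and is correct for all $z$ simultaneously. The union bound over structures therefore also holds for adaptive inputs.

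Fixed-point arithmetic with $O(\log N)$ bits suffices. The trees use sums, exponentials of nonpositive numbers, and multiplications by factors at most one, so rounding errors grow by at most $N^{O(1)}$. If a distribution function is known to within $\eta$, binary search still returns a point where it crosses the target level to within $\eta$. This adds at most $N^{O(1)}\eta$ to the error in Lemma A.3.

**Step 5. The other three bounds.**

Evaluating (2) for every event gives total time $\tilde O(Nm)$. The identity
$$(x*y)[0,\tau]=\sum_{j\text{ pending}}x_j\,y[0,\tau-\tau_j]$$
gives $\tilde O(NQ)$.

For the last bound, put $b=\lceil H/\sqrt N\rceil$. Cut both the ages and the calendar into intervals of $b$ ticks, and let $\mathcal I$ be the current calendar interval. Let $n(s)$ count the observed events at age $s$. For each age interval $\mathcal K=[s_0,s_1]$, write $\mathcal I-\mathcal K=[u_0,u_1]$ and store the table
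$$T_{\mathcal K}(\tau)=\sum_{s\in\mathcal K}n(s)\,e^{-\lambda\{F(s)-F(s_1+1)\}}\,e^{-\lambda\{P(\tau-s)-P(u_0-1)\}},\qquad\tau\in\mathcal I.$$
Then
$$\Phi(\tau)=\sum_{\mathcal K}e^{-\lambda\{F(s_1+1)+P(u_0-1)\}}\,T_{\mathcal K}(\tau).$$

One convolution computes a table in time $\tilde O(b)$. The table depends only on finished subjects with $R_j\in\mathcal K$ and pending subjects with $\tau_j\in\mathcal I-\mathcal K$. An update therefore changes at most three tables.

We rebuild all tables whenever $\mathcal I$ changes, and we evaluate $\Phi$ once per distinct entry time. The total time is $\tilde O(Nb+H^2/b+H)=\tilde O(N+H\sqrt N)$.

**Step 6. Summary over all $\beta$.**

For complex $\beta$ with every $|\operatorname{Im}X_j^\top\beta|\le\pi/3$, each $e^{X_j^\top\beta}$ has real part at least half its modulus. Hence $l(\tau,\cdot)$ is analytic and of size $O(N\log N)$ on a fixed complex neighborhood of $\mathcal B$.

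Its tensor Chebyshev interpolants of degree $K$ consequently converge geometrically on $\mathcal B$, together with their derivatives. The interpolation operator has norm $O(\log^dK)$. These facts follow by applying Theorems 8.2 and 15.2 of Trefethen (2013) in each coordinate, together with Markov's polynomial inequality. That inequality also bounds the cost of two differentiations by a factor $O(K^4)$.

Take $K=O(\log N)$ and run the fastest of the four algorithms at each of the $(K+1)^d$ nodes, with accuracy $\epsilon/\operatorname{polylog}N$. Interpolation gives a polynomial $\tilde l$ satisfying (a) with error $\epsilon/2$.

Under the conditions of (b), $\tilde l$ is strongly concave on $\mathcal B$. Let $\tilde\beta$ maximize it there. Strong concavity of $l$ and the two optimality conditions give
$$\kappa\|\hat\beta_t-\tilde\beta\|^2\le\{\nabla l(\tilde\beta)-\nabla\tilde l(\tilde\beta)\}^\top(\hat\beta_t-\tilde\beta),$$
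so $\|\hat\beta_t-\tilde\beta\|\le\epsilon/(2\kappa)$. In fixed dimension, the ellipsoid method finds $\tilde\beta$ to within $N^{-C_0}$ in time $\tilde O(1)$. ∎

## B Proof of Theorem 5.2

Set $\tau_i=i(m+1)$, $R_i=\min\{i,m\}$ and $\delta_i=\mathbf 1\{i\le m\}$. Let $X_i\in(0,1)$ and $w_i=e^{X_i}$. For $t>m$,
$$l(\tau_{t+1},1)=\sum_{i=1}^m\{X_i-\log(a_i+w_t)\},\qquad a_i=w_i+\dots+w_{t-1}.$$
Fix all features except $X_1,\dots,X_m$ and $X_t$. Suppose rounds $t$ and $t+1$ contain $r$ operations. These read at most $2r$ values available before round $t$, each a continuous function of $(X_1,\dots,X_m)$.

Those values determine $l(\tau_{t+1},1)$ as a function of $w_t$ on an interval. They therefore determine its derivative $-\sum_i(a_i+w_t)^{-1}$. The poles of this rational function determine $a_1>\dots>a_m$, and hence $X_1,\dots,X_m$.

We have obtained a continuous injection $(0,1)^m\to\mathbb R^{2r}$. Invariance of domain gives $2r\ge m$. Summing over $\lfloor(N-m)/2\rfloor$ disjoint pairs of rounds proves the theorem. ∎

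## C Proof of Theorem 5.3

By shifting and padding, assume $A,B,C\subset[2,V]$, where $V=n^{O(1)}$ and $n$ is a large power of two. Put $N=7n$. Let $q$ be the largest power of two not exceeding $N^\sigma/100$, and set
$$g=n/q,\qquad k=\lfloor m/(7q)\rfloor\ge m/(14q).$$

**Step 1. Split the instance.**

Sort each set and cut it into $g$ blocks of $q$ consecutive elements. Call a triple of blocks $(A_i,B_j,C_r)$ *relevant* if
$$\min A_i+\min B_j\le\max C_r\quad\text{and}\quad\max A_i+\max B_j\ge\min C_r.$$
Every solution lies in a relevant triple. If $(i,j,r)$ is relevant and $t\ge1$, then
$$\min A_{i+t}+\min B_{j+t}>\max A_i+\max B_j\ge\min C_r>\max C_{r-t}.$$
So each line in direction $(1,1,-1)$ contains at most one relevant triple, and there are at most $3g^2$ in all. Binary search lists them in time $\tilde O(g^2)$.

Group the triples that share a $B$-block into batches of at most $g$. This produces at most $4g$ batches.

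**Step 2. Build one trial for each batch.**

Let $B'$ be the batch's $B$-block. The following subjects enter first, spaced $V+1$ ticks apart:

- for each $b\in B'$, $k$ subjects in each arm, with an event at age $b$;
- $n$ subjects in each arm, censored at age $V$.

After they finish, give each triple $(A',B',C')$ of the batch its own period of $2V+2$ ticks. In a period beginning at time $\tau^0$, enroll:

- for each $a\in A'$, one arm-1 subject at time $\tau^0+a$, censored at age $V$;
- for each $c\in C'$, one *probe* at time $\tau^0+c-1$ and one at time $\tau^0+c$, both censored at age 1.

Probes create rounds but never join an event's risk set. Since $kq\le n$, there are at most $2kq+2n+3n\le N$ subjects, and we pad with later probes. There are $2kq\le m$ events and at most $q+2\le Q$ pending subjects at any time.

**Step 3. Detect a solution.**

During these periods, the risk set at age $b\in B'$ contains a fixed number $n_b\in[n,2n]$ of arm-0 subjects. It contains $\rho_bn_b$ arm-1 subjects, where $\rho_b\in[1,2]$ is nondecreasing in time. Thus
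$$l=k\sum_{b\in B'}\{\beta-2\log n_b-2\log(1+\rho_be^\beta)\},\qquad U=k\sum_{b\in B'}\Big\{\frac2{1+\rho_be^\beta}-1\Big\}.$$
In particular $\hat\beta\in[-\log2,0]$, and $|\partial_\beta U|\le kq/2$.

Compare the two probes for $c$. If $c\notin A'+B'$, no $\rho_b$ changes between them. Otherwise some $\rho_b$ increases by at least $1/(2n)$, and $l(\cdot,0)$ falls by at least $k/(3n)$.

For $\rho\in[1,2]$ and $\beta\in[-\log2,0]$, put $v=\rho e^\beta\in[1/2,2]$. Then
$$-\partial_\rho\frac2{1+\rho e^\beta}=\frac2\rho\cdot\frac v{(1+v)^2}\ge\frac29.$$
So a solution lowers $U$ by at least $k/(9n)$ throughout $[-\log2,0]$. It therefore lowers $\hat\beta$ by at least $2/(9nq)$.

Since $q\le m/(100N\epsilon)$, we have
$$\frac k{9n}\ge\frac m{18qN}>4\epsilon,\qquad\frac2{9nq}>\frac{4\epsilon}m.$$
Each of the outputs (a)–(c) thus decides whether $c\in A'+B'$.

**Step 4. Greedy actions.**

Replace every subject other than a probe by three copies with the same entry time, exit age and first feature. Give them second features $0,0,1$. If the original had an event, give events to the first and third copies and censor the second. For these subjects, both actions have identical features.

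Every risk sum is multiplied by $2+e^{\beta_2}$, so the new log likelihood is
$$2l(\tau,\beta_1)+2kq\{\beta_2-2\log(2+e^{\beta_2})\}.$$
Its maximizer is $(\hat\beta,\log2)$. Offer a probe the features $(0,0)$ and $(1,z)$, with $z\in[0,1]$. Its greedy action compares $\hat\beta+z\log2$ with zero.

Now replace each probe by $O(\log N)$ probes entering at the same time. The first brings the estimate up to date. The others locate $\hat\beta$ to within $N^{-3}$ by binary search on $z$, which suffices for Step 3.

This trial has $O(N\log N)$ subjects, $4kq\le m$ events and at most $3q+O(\log N)\le Q$ pending subjects. With a fixed tie-breaking rule, the correct answers determine a single input sequence. The algorithm's success guarantee therefore applies.

**Step 5. Summary.**

Repeat each trial $O(\log n)$ times and take the majority answer. The total time is $\tilde O(gN^{1+\sigma-\gamma}+gN)=\tilde O(n^{2-\gamma})$. ∎

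## D Proof of Theorem 5.4

Theorem 5.3 with $\mu=\nu=\xi=1$ shows that (ii) implies (i).

For the converse, we use the counting equivalence of Chan, Vassilevska Williams and Xu (2023). Under (i), for some $\gamma_1\in(0,1)$, a randomized algorithm counts the representations $c=a+b$ of every $c\in C$ in total time $O(n^{2-\gamma_1})$.

**Step 1. Write the likelihood as a sum over pairs.**

Put $R_j=\infty$ for subjects still pending at the last round. This changes no risk set up to that round. Let $\bar S(u,s)$ be the weight of subjects with $\tau_j\le u$ and $R_j\ge s$. Let $n(u,s)$ count the events with $\tau_i\le u$ and $R_i=s$.

Set $G=n\log\bar S$, with $G=0$ when $n=0$, and set $\Delta(u,s)=G(u,s)-G(u-1,s)$. Range trees evaluate these quantities in time $\tilde O(1)$. Telescoping in $u$ gives
$$\sum_{i\in\mathcal E(\tau)}\log S(\tau,R_i)=\sum_{u+s\le\tau}\Delta(u,s),$$
where $u$ ranges over the distinct entry times and $s$ over the distinct finite exit ages.

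Cut these two sets, and the set of query times, into blocks of $b=\lceil N^{1/3}\rceil$ consecutive values. Call a product $\mathcal I\times\mathcal K$ of an entry block and an age block a *box*. By Step 1 of Appendix C, only $O(N^2/b^2)$ pairs of a box and a query block are relevant.

In every other pair, the box contributes either zero or its full sum. Each full sum telescopes and costs $\tilde O(b)$. Sorting the boxes by $\max\mathcal I+\max\mathcal K$ and taking partial sums handles all these contributions in time $\tilde O(N^2/b)$.

**Step 2. Handle the relevant pairs.**

At most $N$ boxes contain a point $(\tau_j,R_j)$. For each of them, sort its $b^2$ terms by $u+s$ and store the partial sums. This costs $\tilde O(Nb^2)$ in total, plus $\tilde O(b)$ per relevant pair.

On any other box, put $u_0=\min\mathcal I-1$ and $s_1=\max\mathcal K$. For $u_0\le u\le\max\mathcal I$ and $s\in\mathcal K$,
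$$n(u,s)=n(u_0,s),\qquad\bar S(u,s)=\bar S(u_0,s)+\{\bar S(u,s_1)-\bar S(u_0,s_1)\}.$$
By Lemma A.1, $\Delta$ is then within $N^{-C_0}$ of a sum of $O(\log^2N)$ products $f(u)g(s)$.

For each product, identity (4) reduces the $b$ queries to $O(\log N)$ weighted counting problems for equations $u'+s'=\tau'$. Merge equal values of $u'$, and likewise of $s'$. Then expand the resulting weights in binary to $O(\log N)$ bits. This leaves $\tilde O(1)$ unweighted counting problems on sets of size at most $b$, at total cost $\tilde O(b^{2-\gamma_1})$.

The overall time is $\tilde O(Nb^2+N^2/b^{\gamma_1})=\tilde O(N^{2-\gamma_1/3})$. ∎

## E Proof of Theorem 5.5

Let $z_1,\dots,z_{2N}$ be the given uniform integers in $[-H,H]$. In this proof, subjects are not indexed in order of entry.

**Step 1. Build two trials.**

Give subject $i$ the entry time $\tau_i=|z_i|$ and a random arm. With probability $(1-1/H)^{|z_{N+i}|-1}$, set its survival time to $Y_i=|z_{N+i}|$. Otherwise let $Y_i>H$, in which case the value is never observed. Apart from the $o(1)$ chance that some input is zero, this is the standard trial.

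Call a subject *late* if $\tau_i>H/2$. Form a second trial by moving every late entry one tick earlier. The two laws differ by $O(N/H)$ in total variation, so the algorithm is correct on both with probability $1-o(1)$.

*Flag* a late subject $t$ if the outputs at its entry in the two trials differ by more than $2/(13N)$. For each of the first $\lceil\log N\rceil$ flagged subjects, search for two other inputs that sum to $-z_t$. These searches take time $\tilde O(N)$.

**Step 2. Few subjects are flagged.**

Call $(t,j,k)$ a *coincidence* if $t\ne j$ and $\tau_t-\tau_j=Y_k$. The expected number of coincidences is $O(N^3/H)=O(1)$. The expected number with $k=j$ is $O(N^2/H)=o(1)$. The expected number of pairs of coincidences sharing $t$ is $O(N^5/H^2)=o(1)$. We may assume that neither of the last two configurations occurs.

When a late subject $t$ enters, the late subjects have the same ages in both trials. All other subjects are one tick younger in the second trial. The observed events are therefore the same, and their risk sets agree unless $t$ begins a coincidence. By Markov's inequality, at most $\log N$ subjects are flagged with probability $1-o(1)$.

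**Step 3. A solution is flagged with constant probability.**

Call a triple of distinct subjects $(t,j,k)$ *good* if
$$z_t+z_j+z_{N+k}=0,\quad -z_j,\,-z_{N+k}\in(H/4,H/2],\quad\tau_k\le H/4,\quad Y_k=|z_{N+k}|,\quad Y_j>H.$$
Each triple is good with probability $\Omega(1/H)$, so their number $Z$ has $\mathbb EZ=\Omega(1)$.

Also, $Z$ is at most the number of zero-sum triples of inputs. Two distinct index triples both sum to zero with probability at most $H^{-2}$, so $\mathbb EZ^2=O(1)$. Hence $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(1)$.

For a good triple, $t$ is late and event $k$ has been observed when $t$ enters. Subject $j$ belongs to that event's risk set in the first trial only. By Step 2, there is no other difference between the two collections of risk sets.

In both trials this risk set contains everyone with $\tau_i\le H/4$ and $Y_i>H$. It thus has size $\Omega(N)$ with probability $1-o(1)$. The arms are independent of the $O(N^2)$ risk sets, so Hoeffding's inequality shows that, with probability $1-o(1)$, every risk set of this size has an arm-1 fraction in $[1/3,2/3]$.

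Adding $j$ therefore changes $l(\cdot,0)$ by at least $1/N$ and $U(\cdot,0)$ by at least $1/(3N)$. Both exceed $4/(13N)$, so $t$ is flagged and the search finds a solution. ∎

## F Proof of Theorem 5.6

Put $N=4n^2$, $b=\lfloor n^{2\theta-1}/6\rfloor$ and $g=b+1$. Cut the matrix into $\lceil n/b\rceil$ strips of $b$ rows, padding with zero rows. We run one trial for each strip $M\in\{0,1\}^{b\times n}$. By taking medians of $O(\log N)$ copies, we may assume that the algorithm fails with probability at most $N^{-2}$ on each fixed input.

**Step 1. Encode the strip.**

For each $M_{ij}=1$, one subject enters at time 0 and has an event at age $gj+i$. For $r=1,\dots,2n-1$, a *cohort* of $n$ subjects enters at time $gr$.

For $k=n+1,\dots,2n$, *phase* $k$ consists of the ticks $gk,\dots,gk+b$. At each of these ticks a probe enters, to be censored at age 1. All events are observed before the first phase.

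There are at most $nb+2n^2+ng\le N$ subjects, and we pad with probes at the last tick. That tick is at most $6nb\le N^\theta$.

**Step 2. Multiply by one vector.**

Phase $k$ handles the $(k-n)$-th vector $v$. Consider two continuations of the trial through this phase. In the first, no cohort member exits. In the second, for each $j$ with $v_j=1$, one member of cohort $k-j$ is censored at time $gk$, at age $gj$. A cohort loses at most one member per phase, so such a member is always available.

At tick $gk+i$, this member is missing from exactly the risk sets at ages $gj+1,\dots,gj+i$. During the phase, the risk set at age $gj+i'$ can change only at tick $gk+i'$. Let $S_{i'j}\le N$ be its size after that tick in the first continuation. The two values of $l(gk+i,0)$ then differ by
$$\Delta_i=\sum_{i'\le i}\ \sum_{j:\,M_{i'j}=v_j=1}\log\frac{S_{i'j}}{S_{i'j}-1}.$$
Thus $\Delta_i-\Delta_{i-1}$ is zero if $(Mv)_i=0$, and is at least $1/N$ otherwise. Four outputs determine this difference to within $4/(9N)<1/(2N)$, so we recover $Mv$.

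**Step 3. Pay for both continuations.**

The time bound applies to a single input sequence, so the discarded continuations need a separate argument. At each phase, toss a fair coin to choose which continuation to keep. Run the other one first while logging its memory writes, undo those writes, and then run the chosen one.

Given the past, the expected time of the chosen continuation is half the expected time of the two together. The chosen continuations form one valid input, independent of the algorithm's randomness. The expected total time is therefore within a constant factor of the algorithm's time bound.

Each discarded continuation, preceded by the earlier chosen ones, is also a prefix of a valid input independent of that randomness. There are at most $N$ runs over all strips, so all answers are correct with probability at least $1-1/N$.

The expected time over all strips is
$$\tilde O\big((n/b)\,N^{\theta+1/2-\gamma}\big)=\tilde O(n^{3-2\gamma}).\qquad∎$$
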